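# Least-squares fitting of power spectra with experimental weights: Amplitude bias for non-Gaussian noise, overlapping windows, and any number of averaged spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nørrelykke and Flyvbjerg found that a least-squares fit to the average of $n>2$ power spectra, with weights taken from the data, returns the right shape and $(n-2)/n$ times the right amplitude. They modeled the spectral values as independent and gamma distributed. We determine the limit of such fits for spectra computed from an actual time series, for every $n$. The driving noise needs only a finite variance and may be discrete. The signal may have a nonlinear component, and the segments may be windowed and may overlap.

For $n\ge3$ we obtain the exact amplitude factor, which is $(n-2)/n$ when there is no overlap. For smaller $n$ the behavior is different. With averages as weights, the fitted amplitude vanishes logarithmically with the number of frequencies when $n=2$, and the fitted shape has a random limit when $n=1$. With standard deviations as weights, both amplitude and shape have random limits when $n=2$. We identify all these limits.

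## I. Introduction

The calibration of an optical trap or an atomic force microscope commonly ends with a weighted least-squares fit to an average of $n$ power spectra. Nørrelykke and Flyvbjerg [1] found that the fitted amplitude is off by a factor $(n-2)/n$ with experimental weights, provided $n>2$, and by $(n+1)/n$ with theoretical weights. The shape parameters are unaffected. Their derivation uses independent gamma-distributed spectral values and presupposes that the fit has a non-random limit.

The Central Limit Theorem does not justify these premises. Experimental weights are largest at the rare frequencies where the average or the standard deviation nearly vanishes, and weak convergence does not control such values. For discrete noise, a weight can even be infinite with positive probability.

Here we prove a local limit theorem for these rare values. It gives the factors of [1] with no smoothness of the noise and no moment beyond the variance. It also gives their replacements for overlapping windows, and it settles the cases $n\le2$.

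Several earlier works are close to ours. For regression on independent data, Carroll and Cline [2] showed that weights estimated from two replicates give inconsistent fits, and that three to five replicates give slow convergence. Polynomial functionals of the periodogram, which suffice for theoretical weights, are well understood under higher moment conditions [3,4]. Singular functionals were treated for linear processes in [5,6]. The expansions in [6] require three or more moments and an integrable power of the noise's characteristic function, so they exclude discrete noise. The limit law of the smallest periodogram value of an independent sequence is known under $2+\delta$ moments [7,8]. To our knowledge, the limits of experimentally weighted fits have not been obtained in the generality below.

The arithmetic argument in Appendix B adapts ideas of Konyagin and Schlag [9] and of Cook and Nguyen [10]: remove nearly rational frequencies, then use finite differences to produce polynomial progressions. We add a moving-average step that handles filters, windows and adjacent frequencies together. The Poisson series in our limits are of the kind introduced in [11].

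The main text states the results. Six appendices prove them.

## II. Dynamics

We write $\langle\cdot\rangle$ for expectation and use the sampling interval as the unit of time. The fit uses a closed frequency interval $J\subset[0,\pi]$ of positive length. The recorded signal is
$$x_t=y_t+\sum_{p\ge0}a_p\cdot\varepsilon_{t-p}.\tag{1}$$

The $\varepsilon_s$ are independent, identically distributed vectors in $\mathbb R^d$ with mean zero and unit covariance matrix. The response $a_p\in\mathbb R^d$, which is zero for $p<0$, satisfies
$$\sum_p(1+p)^{1/2}|a_p|<\infty,\qquad A(\omega)\equiv\sum_pa_pe^{-\mathrm ip\omega}\ne0\quad\text{on }J.\tag{2}$$

The process $y$ is strictly stationary, centered, and independent of the $\varepsilon_s$. It has all moments, and its cumulants are summable as in [12]:
$$\sum_{t_2,\dots,t_p}|\operatorname{cum}(y_0,y_{t_2},\dots,y_{t_p})|<\infty\qquad(p\ge2).\tag{3}$$

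The choice $y=0$ covers the sampled motion of a trapped bead or a cantilever driven by any centered Lévy noise of finite variance. A nonzero $y$ may describe nonlinear motion, such as that in an anharmonic trap. The second term in Eq. (1) can then be detector noise of any fixed positive strength.

## III. Power spectra

The true spectrum $P(\omega)=\sum_t\langle x_0x_t\rangle e^{-\mathrm i\omega t}$ is continuous and positive on $J$. We fit it with $Dg_\theta(\omega)$, where $D>0$ is the amplitude and the shape parameter $\theta$ lies in a compact Euclidean set $\Theta$.

We assume that $g$ is positive and jointly continuous, that $g_\theta/g_{\theta'}$ is non-constant on $J$ for $\theta\neq\theta'$, and that $P=D^*g_{\theta^*}$ on $J$. Put
$$b=D/D^*,\qquad\rho_\theta=g_\theta/g_{\theta^*}.$$

The experimental spectra are computed by Welch's method [13] from $n$ segments of length $M$. The real window $h$ vanishes outside $(0,1]$, is nonzero almost everywhere inside, and has $\int h^2=1$. It consists of finitely many pieces, each smooth up to its end points. The segments have offsets $0=\tau_1<\dots<\tau_n$, and $h_j(v)=h(v-\tau_j)$.

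Let $\omega_k=2\pi k/M$ and $P_k=P(\omega_k)$. The $j$th spectrum is
$$P^{\rm(ex)}_{jk}=P_k|Z_{jk}|^2,\qquad Z_{jk}=\frac1{\sqrt{MP_k}}\sum_th_j(t/M)\,x_te^{-\mathrm i\omega_kt}.\tag{4}$$
The fit uses the $K$ indices with $0<k<M/2$ and $\omega_k\in J$. All limits are taken as $M\to\infty$ with $n$, $h$ and the offsets fixed, so $K$ is of order $M$.

The overlap matrix is
$$\Gamma_{jj'}=\int h_jh_{j'},\qquad\text{and we set}\quad n_{\rm eff}=n^2/\operatorname{tr}\Gamma^2.$$
It is positive definite. It is the unit matrix when the segments do not overlap, as in [1].

## IV. Statistical properties of the experimental spectrum

Let $G_k$ and $S_k$ be the sample mean and sample standard deviation of $|Z_{1k}|^2,\dots,|Z_{nk}|^2$. The averaged spectrum is $\bar P^{\rm(ex)}_k=P_kG_k$, and the experimental standard deviation is $s_k=P_kS_k$.

Let $Z$ be a centered circular complex Gaussian vector with covariance $\Gamma$, and let $G$ and $S$ be the same statistics formed from $Z$. The joint density of the $|Z_j|^2$ at $(g,\dots,g)$ is
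$$p_\Gamma(g)=\frac1{\det\Gamma}\int_{[0,2\pi]^n}e^{-gQ(\phi)}\frac{d\phi}{(2\pi)^n},\qquad Q(\phi)=\sum_{j,j'}(\Gamma^{-1})_{jj'}\cos(\phi_j-\phi_{j'}).\tag{5}$$
Let $X>0$ have density proportional to $p_\Gamma$. Without overlap, $X$ is exponential with mean $1/n$.

We treat the two experimental weights together by writing
$$(T,\nu)=(G,n)\qquad\text{or}\qquad(T,\nu)=(S,n-1),$$
and likewise for $T_k$. The second choice requires $n\ge2$. Small values of $T$ are described by the measure
$$\kappa(dg)=\lim_{t\downarrow0}t^{-\nu}\Pr(T\le t,\ G\in dg).$$
For $T=G$ it is a point mass at zero of size $n^n/(n!\det\Gamma)$. For $T=S$ it is a positive multiple of $p_\Gamma(g)\,dg$. Appendix C verifies both statements. Put
$$\kappa_p=\int g^p\kappa(dg),\qquad\Lambda=\frac{d\omega}{|J|}\otimes\nu v^{\nu-1}dv\otimes\kappa(dg),$$
so that $\kappa_0$ is the total mass of $\kappa$.

Let $\|\cdot\|$ denote distance to the nearest integer. Call $k$ *regular* if
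$$\|qk/M\|\ge M^{-0.9}\quad\text{for all integers }1\le q\le M^{0.02}.\tag{6}$$
Each $q$ excludes $O(M^{0.1}+q)$ indices, so only $O(M^{0.12})$ indices are irregular. This distinction is a tool for the proofs. The fits use all $K$ frequencies.

**Result 1.** *Let $F$ be Lipschitz with compact support in $J\times[0,\infty)^2$, and let $t=t_M\to0$ with $t\ge1/K$. For every $m\ge1$,*
$$\frac1{(Kt^\nu)^m}\sum_{k_1,\dots,k_m}\Big\langle\prod_{l=1}^mF(\omega_{k_l},T_{k_l}/t,G_{k_l})\Big\rangle\longrightarrow\Big(\int F\,d\Lambda\Big)^m,\tag{7}$$
*where the sum is over ordered tuples of distinct regular indices.*

The resolution $1/K$ is needed because the smallest $S_k$ has that order when $n=2$. It is far below the usual Berry–Esseen scale $M^{-1/2}$.

## V. Least-squares fitting

Let $(\hat D,\hat\theta)$ be any measurable minimizer of
$$\chi^2=\sum_kw_k^2\big[\bar P^{\rm(ex)}_k-Dg_\theta(\omega_k)\big]^2,\tag{8}$$
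and put $\hat b=\hat D/D^*$. In every case below, the weights are finite and a minimizer exists with probability tending to one.

The assumptions are those of Sections II and III. For random quantities, $\to$ means convergence in probability and $\Rightarrow$ convergence in distribution. The mean of a function $\psi$ over $J$ is $\overline\psi$.

The random limits involve three independent sequences: the points $E_1<E_2<\cdots$ of a unit-rate Poisson process on $(0,\infty)$, independent uniform points $U_i\in J$, and independent copies $X_i$ of $X$.

### A. Experimental standard deviations as weights

**Result 2.** *Let $w_k=1/s_k$.*

*(a) If $n\ge4$, then $\hat\theta\to\theta^*$ and $\hat b\to\langle G/S^2\rangle/\langle1/S^2\rangle$.*

*(b) If $n=3$, then $\hat\theta\to\theta^*$ and $\hat b\to\langle X\rangle$.*

*(c) If $n=2$, then $(\hat b,\hat\theta)$ converges in distribution to the almost surely unique minimizer over $b>0$, $\theta\in\Theta$ of*
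$$\sum_{i\ge1}E_i^{-2}\big[X_i-b\rho_\theta(U_i)\big]^2.\tag{9}$$

The ratio in (a) is the one derived in [1]. At $n=3$ its numerator and denominator are both infinite, so that derivation does not apply. Part (b) shows that the value $1/3$ is nevertheless correct without overlap.

### B. Experimental averages as weights

**Result 3.** *Let $w_k=1/\bar P^{\rm(ex)}_k$.*

*(a) If $n\ge3$, then $\hat\theta\to\theta^*$ and*
$$\hat b\to\beta\equiv\frac{\int_0^\infty\mathcal L(t)\,dt}{\int_0^\infty t\,\mathcal L(t)\,dt},\qquad\mathcal L(t)=\frac1{\det(1+t\Gamma/n)}.\tag{10}$$
*Moreover,*
$$1-2/n_{\rm eff}\le\beta\le1-2/n,\tag{11}$$
*and both inequalities are strict unless $\Gamma$ is the unit matrix.*

*(b) If $n=2$, then $\hat\theta\to\theta^*$ and, with $\gamma=\Gamma_{12}$,*
$$\hat b\ln K\to(1-\gamma^2)\frac{\operatorname{artanh}\gamma}{\gamma}.\tag{12}$$
*The right-hand side is read as $1$ when $\gamma=0$.*

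*(c) If $n=1$, then $(K\hat b/\ln K,\hat\theta)$ converges in distribution to the almost surely unique minimizer over $b>0$, $\theta\in\Theta$ of*
$$b^2\sum_{i\ge1}E_i^{-2}\rho_\theta(U_i)^2-2b\,\overline{\rho_\theta}.\tag{13}$$

By Eq. (11), the correction of [1] is too small for correlated segments. Replacing $n$ by $n_{\rm eff}$ in it overstates the bias.

### C. Theoretical values as weights

This case involves no singular weights and is included for completeness.

**Result 4.** *Let $w_k=1/(Dg_\theta(\omega_k))$. For every $n\ge1$, $\hat\theta\to\theta^*$ and $\hat b\to1+1/n_{\rm eff}$.*

### D. Consequences for calibration

For non-overlapping segments, the amplitude factors are as follows.

| Weights | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| Standard deviations | not defined | random, Eq. (9) | $(n-2)/n$ |
| Averages | random, of order $(\ln K)/K$ | $1/\ln K$ | $(n-2)/n$ |
| Theoretical | $2$ | $3/2$ | $(n+1)/n$ |

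The two random entries simplify when the shape is known, so that $\Theta=\{\theta^*\}$. The limit in Result 2(c) then has mean $1/2$, whatever the overlap. Result 3(c) becomes
$$\frac K{\ln K}\,\frac{\hat D}{D^*}\Rightarrow\frac2\pi\mathcal N^2,\qquad\mathcal N\text{ standard normal}.\tag{14}$$

When the shape is fitted, these two cases also get the shape wrong.

**Result 5.** *Suppose that $\theta^*$ is interior to $\Theta$, that $\nabla_\theta g$ is jointly continuous, and that some component of $\nabla_\theta\ln g_\theta$ at $\theta^*$ is non-constant on $J$. In Results 2(c) and 3(c), the limit of $\hat\theta$ then differs from $\theta^*$ with probability one.*

This applies to the corner frequency of an aliased Lorentzian. A longer measurement does not remove the error.

In all the other cases, the bias can be eliminated without computing a factor. One keeps the fitted shape and uses the usual likelihood estimate of the amplitude:
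$$\frac1K\sum_k\frac{\bar P^{\rm(ex)}_k}{g_{\hat\theta}(\omega_k)}\to D^*.\tag{15}$$

## VI. Summary and conclusion

1. The factors of [1] hold for non-overlapping spectra of every process of the form (1)–(3), including those driven by discrete noise or by noise with only two moments.
2. For overlapping segments they are replaced by the factors in Results 2–4, which depend on the window only through $\Gamma$.
3. Under the conditions of Result 5, the fitted shape is consistent exactly when $n\ge2$ for averages as weights, and exactly when $n\ge3$ for standard deviations as weights.
4. Below these thresholds the fit has a Poisson limit that does not depend on the law of the noise.
5. The statements are limits in probability or in distribution. We claim no convergence rates and no convergence of the estimators' moments.

## Appendix A: Gaussian limit and moments

Throughout the appendices $M$ is large, and a *tuple* consists of $m$ distinct indices used in the fit. Positive constants $c,C$ may depend on $m$, but not on $M$ or the tuple. We write $\langle F;B\rangle=\langle F1_B\rangle$ and $N=\lfloor(\tau_n+1)M\rfloor$.

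For a function $H$ of bounded variation on $\mathbb R$, summation by parts gives
$$\Big|\sum_{p=p_0}^{p_1}H(v_0+pv_1)e^{2\pi\mathrm ip\alpha}\Big|\le C_H/\|\alpha\|.\tag{A1}$$

Call a tuple *separated* if the $2m$ residues $\pm k_l$ are at mutual distance at least $\sqrt M$ modulo $M$. All but $o(K^m)$ tuples are separated. With $Z_k=(Z_{jk})_j$, we claim that along any sequence of separated tuples
$$(Z_{k_1},\dots,Z_{k_m})\Rightarrow m\text{ independent copies of }Z.\tag{A2}$$

First consider the covariances. For $k,k'\in\{\pm k_l\}$,
$$\langle Z_{jk}Z_{j'k'}^*\rangle=\sqrt{\frac{P_k}{P_{k'}}}\,\frac1M\sum_t(h_jh_{j'})(t/M)e^{\mathrm i(\omega_{k'}-\omega_k)t}+o(1),$$
with error at most $C\sum_p|\langle x_0x_p\rangle|\min(1,|p|/M)$. This tends to $\Gamma_{jj'}$ if $k=k'$, and to zero otherwise by Eq. (A1).

The coefficient of $\varepsilon_s$ in $Z_{jk}$ is bounded by $C\sigma_s$, where
$$\sigma_s=M^{-1/2}\sum_{t=1}^N|a_{t-s}|,\qquad\max_s\sigma_s\le CM^{-1/2},\qquad\sum_s\sigma_s^2\le C.$$
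So the linear part satisfies Lindeberg's condition. By Eq. (3), the part due to $y$ has joint cumulants of order $p$ of size $O(M^{1-p/2})$. These two independent parts have Gaussian limits along any subsequence on which their covariances converge. This proves Eq. (A2).

Next let $\Omega$ be the event that $\sigma_s|\varepsilon_s|\le1$ for all $s$. Let $\Omega_1\supset\Omega$ be the event that this holds for $s\le M$. Then
$$\Pr(\Omega^c)\le\sum_s\sigma_s^2\,\langle|\varepsilon_0|^2;|\varepsilon_0|>c\sqrt M\rangle\to0.$$
Furthermore, for every $p\ge0$,
$$\langle|Z_k|^p;\Omega\rangle+\langle|Z_{1k}|^p;\Omega_1\rangle\le C_p.\tag{A3}$$
To see this, replace $\varepsilon_s$ by $\varepsilon_s1(\sigma_s|\varepsilon_s|\le1)$. This changes neither term, since $Z_{1k}$ involves only $s\le M$. The truncated linear part has independent, uniformly bounded summands, and its mean and variance are bounded by $C\sum\sigma_s^2$. Rosenthal's inequality therefore bounds all its moments. The cumulant estimate bounds the moments of the part due to $y$.

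## Appendix B: Decay of the characteristic function

Fix a tuple. We consider two random vectors $W$:

- The *full* vector is $(Z_{jk_l})_{j\ge1,\,l\le m}$, with $I=\{1,\dots,N\}$.
- For $n\ge2$, the *late* vector is $(Z_{jk_l})_{j\ge2,\,l\le m}$, with $I=\{M+1,\dots,N\}$.

Sums over $j$ below have the corresponding range. For complex $\xi_{jl}$, put
$$u_{jl}=\frac{\xi_{jl}}{\sqrt{MP_{k_l}}},\qquad f_t=\operatorname{Re}\sum_{j,l}u_{jl}h_j(t/M)e^{-\mathrm i\omega_{k_l}t},\qquad\mathbf c_s=\sum_pa_pf_{s+p}.$$
Then $\mathbf c_s$ is the coefficient of $\varepsilon_s$ in $\operatorname{Re}\sum\xi_{jl}Z_{jk_l}$, and $|\mathbf c_s|\le C|u|$.

Condition on $y$ and on all $\varepsilon_s$ with $s\notin I$. The characteristic function of $W$ then has modulus
$$\Phi(u)=\prod_{s\in I}|\varphi(\mathbf c_s)|,$$
where $\varphi$ is the characteristic function of $\varepsilon_0$. Hence $\Phi$ also bounds the unconditional characteristic function.

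### 1. Non-degeneracy

We first show that
$$\sum_{s\in I}|\mathbf c_s|^2\ge cM|u|^2.\tag{B1}$$
Bounded variation gives $\sum_s|h_j((s+p)/M)-h_j(s/M)|^2\le Cp$. By Eq. (2), we may therefore replace $\mathbf c_s$ by
$$\operatorname{Re}\sum_{j,l}u_{jl}h_j(s/M)e^{-\mathrm i\omega_{k_l}s}A(\omega_{k_l}),$$
at a cost $O(|u|)$ in $\ell^2$ norm. It then suffices to bound from below the Gram matrix of the sequences
$$\big(M^{-1/2}h_j(s/M)e^{-\mathrm i\omega_ks}A(\omega_k)\big)_{s\in I},\qquad k\in\{\pm k_l\}.$$
These $2m$ values of $k$ are distinct modulo $M$.

Suppose the smallest eigenvalue tends to zero along a sequence of tuples. Pass to a subsequence on which the frequencies converge and each difference $k-k'$, reduced modulo $M$ to least absolute value, is constant or diverges. Entries with divergent differences tend to zero by Eq. (A1), so the limit matrix is block diagonal.

Each block is a positive multiple of the Gram matrix of functions $h_j(v)e^{2\pi\mathrm ipv}$, with $p$ in a finite set of integers. Their domain is $(0,\tau_n+1)$ in the full case and $(1,\tau_n+1)$ in the late case.

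These functions are linearly independent. In a vanishing combination, take the largest $j$ that occurs. On an interval just to the left of $\tau_j+1$, the earlier windows vanish and $h_j\ne0$ almost everywhere. A nonzero trigonometric polynomial would then vanish on that interval, which is impossible. So the limit matrix is positive definite, a contradiction that proves Eq. (B1). The same independence shows that $\Gamma$ is positive definite.

Since $|\varphi(\mathbf c)|\le e^{-|\mathbf c|^2/4}$ near zero, there is a $u_0>0$ such that, for every tuple,
$$\Phi(u)\le e^{-cM|u|^2}\qquad(|u|\le u_0).\tag{B2}$$

### 2. Large arguments

*For tuples of regular indices, any fixed $R$, and all sufficiently large $M$,*
$$\Phi(u)\le\exp(-cM^{0.04})\qquad(u_0\le|u|\le R\sqrt M).\tag{B3}$$

Let $Y=(\varepsilon_0-\varepsilon_1)/2\pi$. From $1-\cos2\pi v\ge8\|v\|^2$ we obtain
$$\Phi(u)\le\exp\Big(-4\Big\langle\sum_{s\in I}\|\mathbf c_s\cdot Y\|^2\Big\rangle\Big).\tag{B4}$$
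Choose $C_0$ so that $\langle YY^{\mathsf T};|Y|\le C_0\rangle$ is positive definite. By Eq. (B1), the variable $1(|Y|\le C_0)\sum_{s\in I}(\mathbf c_s\cdot Y)^2$ has mean at least $cM|u|^2$. It is also at most $CM|u|^2$, so it exceeds half its mean with probability bounded below.

Fix a value of $Y$ in that event and set $z_s=\mathbf c_s\cdot Y$. Since $|z_s|\le C|u|$, there is a $c_1>0$ such that $|z_s|\ge c_1|u|$ for at least $c_1M$ indices in $I$. Put
$$r=50m,\qquad L=\lceil M^{0.92}\rceil,\qquad\eta=2^{-r-2}\min(1,c_1u_0).$$
By Eq. (B4), it is enough to show that $\|z_s\|>\eta$ for at least $M^{0.04}$ indices in $I$. Suppose this fails.

*Choice of a progression.* Dirichlet's simultaneous approximation theorem gives an integer $1\le q\le M^{0.02}$ with $\|qk_l/M\|\le2M^{-1/r}$ for all $l$.

Call $Mv$ a break point if $v$ is an end point of a smooth piece of some $h_j$. For a small enough $c_2>0$, at most $c_1M/2$ indices lie within $c_2M$ of a break point. The indices in $I$ with $\|z_s\|>\eta$ belong to only $O(M^{0.96})$ progressions of step $q$ and length $rL+1$. Also $rLq=o(M)$.

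Hence there is an $s\in I$, at distance at least $c_2M$ from all break points, such that
$$|z_s|\ge c_1|u|,\qquad\|z_{s+qp}\|\le\eta\quad(0\le p\le rL).$$
On this progression write $z=z'+z''$, where $z'$ is integer valued and $|z''|\le\eta$.

*The integer part is a polynomial.* Let $\mathcal T$ be the shift by $q$ and $\Delta=\mathcal T-1$. Suppose $[t,t+rq]$ contains no break point. In the discrete Leibniz rule for $\Delta^rf_t$, each difference contributes $O(q/M)$ on a window or $O(M^{-1/r})$ on an exponential. So $|\Delta^rf_t|\le C|u|/M$. For all other $t$ we have $|\Delta^rf_t|\le C|u|$.

Thus, for $0\le p\le rL-r$,
$$|\Delta^rz_{s+qp}|\le C|u|\Big(M^{-1}+\sum_{p'\ge c_2M/2}|a_{p'}|\Big)=o(1),$$
by Eq. (2) and $|u|\le R\sqrt M$. The integer $\Delta^rz'_{s+qp}$ has modulus at most $2^r\eta+o(1)<1$, so it is zero.

*A filter that removes polynomials.* Let $\mathcal A=L^{-1}\sum_{p=1}^L\mathcal T^p$. The operator $(1-\mathcal A)^r$ is a polynomial in $\mathcal T$ of degree $rL$, divisible by $\Delta^r$. Its coefficients have absolute sum at most $2^r$. It annihilates $z'$ at $s$, and therefore
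$$|((1-\mathcal A)^rz)_s|\le2^r\eta\le c_1u_0/4.\tag{B5}$$

On the other hand, Eqs. (6) and (A1) give $\sup|\mathcal Af|\le C|u|M^{0.9}/L$. Hence $\sup|\mathcal Az|\le C|u|M^{-0.02}$. Since $\mathcal A$ does not increase the supremum norm,
$$|((1-\mathcal A)^rz)_s|\ge|z_s|-2^r\sup|\mathcal Az|\ge c_1|u|/2.$$
This contradicts Eq. (B5) and proves Eq. (B3).

## Appendix C: Probabilities of small values

### 1. Upper bounds

Esseen's inequality [14] states that, for a random vector $W$ of real dimension $d'$ and any $\delta>0$,
$$\sup_w\Pr(|W-w|\le\delta)\le C_{d'}\,\delta^{d'}\int_{|\xi|\le1/\delta}|\langle e^{\mathrm i\xi\cdot W}\rangle|\,d\xi.$$
Take $\delta_M=M^{-1/2}$ for a general tuple and $\delta_M=M^{-1}$ for a tuple of regular indices. By Eqs. (B2) and (B3), the integral is bounded when $\delta$ is a large constant times $\delta_M$. Covering a Borel set $\mathcal E$ by balls gives
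$$\Pr(W\in\mathcal E)\le C\operatorname{vol}\{w:\operatorname{dist}(w,\mathcal E)\le\delta_M\}.\tag{C1}$$
This holds for the full and late vectors, also under the conditioning of Appendix B.

It follows that, for every $p\ge0$,
$$\langle(1+G_k)^p;\,T_k\le t,\ \Omega\rangle\le C_pt^\nu\qquad\begin{cases}t\ge\delta_M^2,&T=G,\\ t\ge\delta_M,&T=S.\end{cases}\tag{C2}$$
For $t\ge1$ this follows from Eq. (A3), so let $t<1$. If $T=G$, apply Eq. (C1) to the ball of radius $\sqrt{nt}$ in $\mathbb C^n$.

If $T=S$, use the late vector. The conditioning fixes $Z_{1k}$ and the event $\Omega_1$. The inequality $S_k\le t$ forces $G_k\le|Z_{1k}|^2+C$, and it confines each $Z_{jk}$ with $j\ge2$ to the annulus
$$\big||w|^2-|Z_{1k}|^2\big|\le Ct.$$
The $\delta_M$-neighborhood of this annulus has area at most $Ct(1+|Z_{1k}|)$. The left-hand side of Eq. (C2) is thus at most
$$Ct^{n-1}\langle(1+|Z_{1k}|)^{2p+n-1};\Omega_1\rangle,$$
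and Eq. (A3) completes the proof.

### 2. Proof of Result 1

For the Gaussian vector $Z$ we have, uniformly in $\omega$,
$$t^{-\nu}\langle F(\omega,T/t,G)\rangle\to\iint F(\omega,v,g)\,\nu v^{\nu-1}dv\,\kappa(dg).\tag{C3}$$
For $T=G$, rescale $Z$ by $\sqrt t$. Its density at zero is $(\pi^n\det\Gamma)^{-1}$, and $\{G\le t\}$ has volume $(\pi nt)^n/n!$. For $T=S$, write $(|Z_j|^2)_j=g(1,\dots,1)+w$ with $\sum w_j=0$. Then $S=|w|/\sqrt{n-1}$, and we rescale $w$ by $t$. In both cases dominated convergence gives Eq. (C3) and the stated form of $\kappa$.

Now write the product in Eq. (7) as $H(W)$, where $W$ is the full vector. The function $H$ is bounded and has Lipschitz constant at most $C/t\le CM$. It vanishes outside
$$\mathcal E=\{T_{k_l}\le Ct,\ G_{k_l}\le C\text{ for all }l\}.$$
The $M^{-1}$-neighborhood of $\mathcal E$ lies in a set of the same form, whose volume is $O(t^{m\nu})$. So Eq. (C1) gives $\langle|H(W)|\rangle\le Ct^{m\nu}$ for every regular tuple. The $o(K^m)$ non-separated tuples are therefore negligible.

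Take any sequence of separated regular tuples. Let $\zeta$ be an independent vector with $\langle|\zeta|\rangle<\infty$ whose characteristic function is supported in the unit ball. For its density one may take the normalized squared modulus of the Fourier transform of a smooth bump supported in the ball of radius $1/2$. Put $W'=W+\zeta/(RM)$, with $R$ fixed. Then
$$|H(W')-H(W)|\le CR^{-1}|\zeta|\,[1_{\mathcal E}(W)+1_{\mathcal E}(W')].$$
Conditioning on $\zeta$ and using Eq. (C1) bounds the expectation by $Ct^{m\nu}/R$.

The characteristic function of $W'$ vanishes for $|\xi|>RM$. By Eq. (A2) it converges pointwise to that of $m$ independent copies of $Z$. By Eqs. (B2) and (B3) it converges in $L^1$. Fourier inversion shows that the density of $W'$ converges uniformly to the Gaussian density.

Hence $\langle H(W')\rangle$ differs from its Gaussian value by $o(t^{m\nu})$. Letting $R\to\infty$ gives the same conclusion for $\langle H(W)\rangle$. The sequence was arbitrary, so the error is uniform over separated regular tuples. Equation (C3) and Riemann summation now give Eq. (7). ∎

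## Appendix D: Sums of weights

For Lipschitz $\psi$ and $p,\alpha\in\{0,1,2\}$, put
$$\Sigma_{p,\alpha}(\psi)=\sum_k\psi(\omega_k)G_k^pT_k^{-\alpha}.$$
We prove three limits:
$$K^{-1}\Sigma_{p,\alpha}(\psi)\to\overline\psi\,\langle G^pT^{-\alpha}\rangle\qquad(\alpha<\nu),\tag{D1}$$
$$(K\ln K)^{-1}\Sigma_{p,\nu}(\psi)\to\overline\psi\,\kappa_p\qquad(\nu=2,\text{ or }\nu=1\text{ and }T=G),\tag{D2}$$
$$K^{-2}\Sigma_{p,2}(\psi)\Rightarrow\kappa_0^2\sum_i\psi(U_i)X_i^pE_i^{-2}\qquad(\nu=1).\tag{D3}$$
In Eq. (D3) we take $p=0$ if $T=G$, and the convergence is joint for finitely many pairs $(p,\psi)$. The proofs also show that all $T_k$ are positive with probability tending to one. By linearity we may assume $\psi\ge0$.

**Irregular frequencies.** By Eq. (C2), the probability that $\Omega$ occurs and some irregular $k$ has $T_k\le M^{-1/4}$ is $O(M^{0.12-0.25})$. Outside that event, Eq. (A3) shows that the irregular indices contribute $O(M^{0.62})$ in probability. This is negligible, so from now on we sum over regular indices.

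**Proof of Eq. (D1).** Replace $G_k^pT_k^{-\alpha}$ by its minimum with a constant $H$. This is a bounded function of $Z_k$ that is continuous outside a Gaussian null set. Equation (A2) with $m=1,2$ gives convergence of the truncated average in mean square.

For $\alpha=0$, Eq. (A3) lets us remove the truncation. For $\alpha\ge1$ we have $\nu\ge2$. By Eq. (C2), all $T_k$ then exceed $1/M$ with probability tending to one. Since $5\alpha/4<\nu$, summing Eq. (C2) over dyadic ranges of $T_k$ gives
$$\big\langle(G_k^pT_k^{-\alpha})^{5/4};\,T_k>1/M,\ \Omega\big\rangle\le C.$$
On these events the truncation error has mean $O(H^{-1/4})$. Let $H\to\infty$.

**Proof of Eq. (D2).** Define
$$\mathcal C(t)=\frac1{Kt^\nu}\sum_k\psi(\omega_k)G_k^p\,1(T_k\le t).$$
Fix $0<\vartheta<1$ and take $t=K^{-\vartheta/\nu}$, so that $Kt^\nu\to\infty$. Result 1 with $m=1,2$ shows that
$$(Kt^\nu)^{-1}\sum_kF(\omega_k,T_k/t,G_k)\to\int F\,d\Lambda$$
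in mean square. The diagonal terms of the second moment are $O(1/(Kt^\nu))$.

Enclose $\psi(\omega)g^p1(v\le1,g\le H)$ between two admissible functions $F$ with nearly equal integrals. By Eq. (C2) with exponent $p+1$, the terms with $G_k>H$ contribute at most $C/H$ in mean on $\Omega$. Therefore
$$\big\langle|\mathcal C(K^{-\vartheta/\nu})-\overline\psi\kappa_p|;\Omega\big\rangle\to0\qquad(0<\vartheta<1).\tag{D4}$$

Now fix $0<\eta<1$. In the cases listed in Eq. (D2), the bound (C2) is valid down to $t=K^{-(1+\eta)/\nu}$. It bounds $\langle\mathcal C(t);\Omega\rangle$ uniformly in that range. It also shows that, with probability tending to one, no $T_k$ lies below that range.

Inserting $T^{-\nu}=\nu\int_T^\infty t^{-\nu-1}dt$ then gives
$$\frac{\Sigma_{p,\nu}(\psi)}{K\ln K}=\int_0^{1+\eta}\mathcal C(K^{-\vartheta/\nu})\,d\vartheta+o(1)$$
in probability. The remainder comes from $t\ge1$ and is at most $\Sigma_{p,0}(\psi)/(K\ln K)$.

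By Eq. (D4) and dominated convergence, the integral over $(0,1)$ tends to $\overline\psi\kappa_p$. The integral over $(1,1+\eta)$ has mean at most $C\eta$ on $\Omega$. Let $\eta\to0$.

**Proof of Eq. (D3).** Apply Result 1 with $t=1/K$ and $0\le F\le1$. The Bonferroni inequalities give
$$\Big\langle\prod_k[1-F(\omega_k,KT_k,G_k)]\Big\rangle\to\exp\Big(-\int F\,d\Lambda\Big).$$
This is convergence of Laplace functionals. So the points $(\omega_k,KT_k,G_k)$ converge to a Poisson process of intensity $\Lambda$ on $J\times[0,\infty)^2$. Its points are $(U_i,E_i/\kappa_0,X_i)$, with last coordinate zero instead if $T=G$.

The sums of $\psi(\omega)g^pv^{-2}$ over the region $1/H\le v\le H$, $g\le H^2$ therefore converge jointly. Three estimates remove this restriction:

- By Eq. (C2), the probability of $\Omega$ together with a point having $v\le H$ and $g>H^2$ is at most $C/H$.
- By the Poisson convergence, the limiting probability of a point with $v\le1/H$ and $g\le H^2$ is at most $\kappa_0/H$.
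- By Eq. (C2) on dyadic ranges, the points with $v>H$ contribute at most $C/H$ in mean on $\Omega$.

The limiting series converges almost surely. Letting $H\to\infty$ proves Eq. (D3). ∎

## Appendix E: Limits of the fit parameters

For experimental weights, Eq. (8) reads
$$\chi^2=\text{constant}-2bB_1(\theta)+b^2B_2(\theta),\qquad B_1=\Sigma_{1,2}(\rho_\theta),\quad B_2=\Sigma_{0,2}(\rho_\theta^2).$$
When $T=G$ we also have $B_1=\Sigma_{0,1}(\rho_\theta)$. Hence
$$\hat\theta\text{ maximizes }B_1^2/B_2,\qquad\hat b=B_1(\hat\theta)/B_2(\hat\theta).\tag{E1}$$
For theoretical weights the same formulas hold with $1/b$ in place of $b$, and with $B_1=\Sigma_{1,0}(\rho_\theta^{-1})$ and $B_2=\Sigma_{2,0}(\rho_\theta^{-2})$.

The functions $\rho_\theta^{\pm1}$ and $\rho_\theta^{\pm2}$ form a compact subset of $C(J)$, and $|\Sigma_{p,\alpha}(\psi)|\le\Sigma_{p,\alpha}(1)\sup|\psi|$. Finite nets of Lipschitz functions therefore turn the limits of Appendix D into limits of the normalized pair $(B_1,B_2)$ in $C(\Theta)^2$.

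### 1. Deterministic limits

Suppose $\nu\ge2$, or that the weights are theoretical. By Eqs. (D1) and (D2), the normalized $B_1^2/B_2$ converges uniformly to a positive multiple of
$$(\overline{\rho_\theta})^2\big/\,\overline{\rho_\theta^2},$$
with $1/\rho_\theta$ in place of $\rho_\theta$ for theoretical weights. By the Cauchy–Schwarz inequality this is maximal exactly when $\rho_\theta$ is constant, that is, at $\theta^*$. Thus $\hat\theta\to\theta^*$.

Equation (E1) now gives the amplitudes:

- For $T=S$ and $n\ge4$, $\hat b\to\langle G/S^2\rangle/\langle1/S^2\rangle$.
- For $T=S$ and $n=3$, $\hat b\to\kappa_1/\kappa_0=\langle X\rangle$.
- For $T=G$ and $n\ge3$, $\hat b\to\langle G^{-1}\rangle/\langle G^{-2}\rangle$.
- For $T=G$ and $n=2$, $\hat b\ln K\to\langle G^{-1}\rangle/\kappa_0$.
- For theoretical weights, $\hat b\to\langle G^2\rangle/\langle G\rangle$.

The left-hand side of Eq. (15) is $D^*K^{-1}\Sigma_{1,0}(\rho_{\hat\theta}^{-1})$, which tends to $D^*\langle G\rangle=D^*$.

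### 2. Random limits

Let $\nu=1$. Normalize $B_2$ by $\kappa_0^2K^2$. Normalize $B_1$ by $\kappa_0^2K^2$ if $T=S$, and by $K\ln K$ if $T=G$, where $\kappa_0=1$. The limits are strictly positive continuous functions of $\theta$. They are the coefficients of $b^2$ and $-2b$ in Eq. (9) or Eq. (13). Results 2(c) and 3(c) follow from Eq. (E1) and the continuous mapping theorem, once we know that the limiting minimizer is unique.

For uniqueness we use a standard concavity argument. In Eq. (9), drop the parameter-free term $\sum E_i^{-2}X_i^2$, and fix all variables except one $X_i$. The minimum value is an infimum of affine functions of $X_i$. It is thus concave, and differentiable outside a countable set. Since $X_i$ has a density, it is almost surely a point of differentiability. At such a point all minimizers give the same slope, and hence the same value of $b\rho_\theta(U_i)$.

For Eq. (13), use the variable $E_i^{-2}$, for which the slope is $b^2\rho_\theta(U_i)^2$. Given the other variables, $E_i$ is uniform on $(E_{i-1},E_{i+1})$, with $E_0=0$. The same conclusion follows.

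Almost surely the $U_i$ are dense in $J$, so all minimizers give the same function $b\rho_\theta$. By the assumptions of Section III, they coincide.

### 3. Proof of Result 5

Let $\psi$ be the non-constant component of $\nabla_\theta\ln g_\theta$ at $\theta^*$. If the limiting shape equals $\theta^*$, the limit of $B_1^2/B_2$ is stationary there. For Eq. (13) this means
$$\sum_iE_i^{-2}[\psi(U_i)-\overline\psi]=0.$$
For Eq. (9) it means
$$\sum_iE_i^{-2}X_i\bigg[\psi(U_i)-\frac{\sum_jE_j^{-2}\psi(U_j)}{\sum_jE_j^{-2}}\bigg]=0.$$
Almost surely the $\psi(U_i)$ are not all equal, so each sum has a nonzero bracket. When the $i$th bracket is nonzero, the equation has at most one solution for $E_i$ in the first case, or for $X_i$ in the second, given all other variables. These conditional laws have no atoms. A union over $i$ shows that both equations have probability zero. ∎

## Appendix F: Evaluation of the bias factors

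Let $\lambda_j>0$ be the eigenvalues of $\Gamma/n$. Then $\sum\lambda_j=1$ and $\sum\lambda_j^2=1/n_{\rm eff}$. Diagonalizing $\Gamma$ represents $G$ as a sum of independent exponentials with means $\lambda_j$. Hence $\langle e^{-tG}\rangle=\mathcal L(t)$, and
$$\langle G^{-1}\rangle=\int_0^\infty\mathcal L\,dt,\qquad\langle G^{-2}\rangle=\int_0^\infty t\mathcal L\,dt,\qquad\langle G^2\rangle=1+\frac1{n_{\rm eff}}.$$
This gives Eq. (10) and Result 4.

Convexity of $\lambda\mapsto1/(1+\lambda t)$ and concavity of $\lambda\mapsto\lambda/(1+\lambda t)$ give, by Jensen's inequality,
$$\frac1{1+t/n_{\rm eff}}\le-\frac{\mathcal L'}{\mathcal L}=\sum_j\frac{\lambda_j}{1+\lambda_jt}\le\frac1{1+t/n}.$$
For $t>0$ both inequalities are strict unless all $\lambda_j$ are equal. For $n\ge3$ and any constant $c$, integration by parts gives
$$-\int_0^\infty t(1+ct)\mathcal L'\,dt=\int_0^\infty\mathcal L\,dt+2c\int_0^\infty t\mathcal L\,dt.$$
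The left-hand side is at least $\int t\mathcal L\,dt$ for $c=1/n_{\rm eff}$, and at most that for $c=1/n$. This proves Eq. (11).

Without overlap, the $|Z_j|^2$ are independent unit exponentials. Their sum is independent of their proportions, so $S/G$ is independent of $G$. For $n\ge4$ the finite factor $\langle G^2/S^2\rangle$ cancels in Result 2(a), leaving $\beta=(n-2)/n$.

For $n=2$ the eigenvalues are $(1\pm\gamma)/2$. Then $\langle G^{-1}\rangle=2\operatorname{artanh}(\gamma)/\gamma$, and $\kappa_0=2/(1-\gamma^2)$ for $T=G$. This proves Eq. (12). Also $Q=2[1-\gamma\cos(\phi_1-\phi_2)]/(1-\gamma^2)$, so Eq. (5) gives
$$\langle X\rangle=\frac{\int Q^{-2}d\phi}{\int Q^{-1}d\phi}=\frac{1-\gamma^2}2\cdot\frac{(1-\gamma^2)^{-3/2}}{(1-\gamma^2)^{-1/2}}=\frac12.$$
With known shape, the minimizer of Eq. (9) is an average of the $X_i$ with weights independent of them. Its mean is therefore $1/2$.

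Finally, with known shape the minimizer of Eq. (13) is $1/\sum E_i^{-2}$. The sum has Laplace transform
$$\exp\Big(-\int_0^\infty(1-e^{-s/v^2})\,dv\Big)=e^{-\sqrt{\pi s}},$$
which is that of $\pi/(2\mathcal N^2)$. This proves Eq. (14). ∎

## References

[1] S. F. Nørrelykke and H. Flyvbjerg, Rev. Sci. Instrum. **81**, 075103 (2010); arXiv:0906.1708.

[2] R. J. Carroll and D. B. H. Cline, Biometrika **75**, 35 (1988).

[3] S.-T. Chiu, Ann. Statist. **16**, 1315 (1988).

[4] R. S. Deo and W. W. Chen, Stochastic Process. Appl. **85**, 159 (2000).

[5] G. Faÿ, E. Moulines, and P. Soulier, J. Time Ser. Anal. **23**, 523 (2002).

[6] G. Faÿ, *Moment bounds for non-linear functionals of the periodogram*, arXiv:0807.5096.

[7] G. Barrera and P. Manrique-Mirón, *The asymptotic distribution of the condition number for random circulant matrices*, arXiv:2109.02282.

[8] P. Manrique, *Singularity and limiting law of the Demmel condition number for random circulant matrices*, arXiv:2612.23712.

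[9] S. V. Konyagin and W. Schlag, Trans. Amer. Math. Soc. **351**, 4963 (1999).

[10] N. A. Cook and H. H. Nguyen, Discrete Analysis (2021); arXiv:2101.07203.

[11] R. LePage, M. Woodroofe, and J. Zinn, Ann. Probab. **9**, 624 (1981).

[12] D. R. Brillinger, *Time Series: Data Analysis and Theory* (Holden-Day, San Francisco, 1981).

[13] P. D. Welch, IEEE Trans. Audio Electroacoust. **15**, 70 (1967).

[14] T. Tao and V. Vu, *Additive Combinatorics* (Cambridge University Press, 2006), Sec. 7.3.
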